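# Constant modulus beampattern matching is NP-hard to approximate for uniform linear arrays

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transmit waveform design; Dual-function radar-communication system; Constant modulus; Hardness of approximation

## Abstract

We study the worst-case complexity of constant modulus waveform design for a uniform linear array with $M$ antennas, where the desired beampattern is part of the input. Given a transmit covariance with uniform antenna power, we show that two cases are NP-hard to distinguish. In the first, a constant modulus waveform of length $M$ has exactly this covariance. In the second, every constant modulus waveform, of any length, misses its beampattern by a fixed fraction of the total power. The fraction is very small but does not depend on $M$. Hence, unless P = NP, the standard radar-communication design problem has no polynomial-time additive approximation scheme. We also show that, for every code length and every fixed $\varepsilon>0$, the lowest attainable communication power level is NP-hard to approximate within $M^{1-\varepsilon}$. The instances for this second result have nearly $M$ directions and inverse-polynomial levels.

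## 1. Introduction

A radar-centric dual-function radar-communication (DFRC) transmitter illuminates targets through its mainlobes and sends data through the power levels of its sidelobes [1,2]. Its amplifiers operate in saturation, so the waveform must have constant modulus.

Two design approaches are in use. The two-stage approach finds a covariance by semidefinite programming (SDP) and then synthesizes a waveform from it [3,4]. The direct approach applies a local method to the waveform itself [1,5,6]. Zhao, Zhou and Shi [1] observed a weakness in each: the synthesis stage destroyed the communication levels, and existing local methods stopped at inferior points. They obtained better waveforms by combining descent directions.

Their observations raise a basic question. Could a better synthesis stage, or a better search, come with a guarantee? This is plausible for a uniform linear array. Its beampattern depends on only $M-1$ autocorrelation lags, so most entries of the covariance need not be reproduced. Moreover, the set of achievable patterns becomes convex as the code length grows. We prove that the answer is nevertheless negative in the worst case, unless P = NP.

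### 1.1. Related works

**Waveform Design.** Existing algorithms include alternating minimization [4], quasi-Newton iterations [5], ADMM [6] and descent direction combination [1]. Their guarantees concern stationarity. For example, Kilic, Turbic and Stańczak [7] recently proved convergence of the whole iterate sequence to a critical point for phased arrays.

**Complexity.** Unimodular quadratic programming is NP-hard for an arbitrary Hermitian matrix [8,9], and so is membership in the correlation polytope [10]. These results use all entries of an unstructured matrix and do not cover the beampatterns of a uniform array. Among Fourier-structured problems, hardness is known for exact phase retrieval with a prescribed initial sample [11], for exact optimization of a binary phase mask [12], and for cliques in circulant graphs [13]. The closest of these is [12], which concerns discrete phases and exact optima. We allow continuous phases and obtain a gap that does not shrink with the array size.

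**Techniques.** We start from Feige's form of the PCP theorem [14]. Proofs whose local statistics do not reveal the witness go back to [15]. Broadbent and Grilo [16] used that idea to prove hardness of a marginal consistency problem, and we use it to write down a covariance without knowing a waveform. We also use the linearity test and its Fourier analysis [17,18], Sidon sets as in [13], and the practice of reading an autocorrelation from its largest lag inwards [19].

### 1.2. Contribution

The results are as follows.

(1) There is an absolute $\delta>0$ such that it is NP-hard to tell whether a covariance is exactly that of a constant modulus waveform of length $M$, or has a beampattern at $L^1$ distance at least $\delta$ from all constant modulus beampatterns (Theorem 7). This limits both design approaches. Synthesis is hard even when the covariance of a perfect solution is supplied (Corollary 8).

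(2) Without any complexity assumption, there are arbitrarily large arrays for which the SDP relaxation has a constant gap that no code length removes (Theorem 6).

(3) With nearly $M$ communication directions and an inverse-polynomial level, it is NP-hard to tell whether the level can be met within $0.01$ dB in all directions, or must be exceeded on average by the factor $M^{1-\varepsilon}$. This holds for every code length (Theorem 10).

The constant $\delta$ is extremely small, and the hard patterns are not sector patterns. We make no claim about typical instances.

### 1.3. Notation

The imaginary unit is $\mathrm j$, and *unimodular* means that all values have modulus one. For a function on $[-\pi,\pi)$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the measure $du/2\pi$. Constants in $O(\cdot)$ are absolute.

Let $G=\mathbb F_p^3$ and $\omega=e^{2\pi\mathrm j/p}$. For functions on $G$, put $\langle f,f'\rangle=\mathbb E_g f(g)\overline{f'(g)}$ and $\hat f(\gamma)=\mathbb E_g f(g)\omega^{-\gamma\cdot g}$. A *multiplier* $T_\mu$ multiplies $\hat f$ by a function $\mu$ with $|\mu|\le1$. For random functions, $\mathbb E$ averages over both the sample and $g$, and

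$$
\|f\|^2=\mathbb E|f(g)|^2,\qquad [f,f'](h)=\mathbb E f(g+h)\overline{f'(g)},\qquad \{f,f'\}=[f,f']+[f',f].
$$

Correlations are measured in the norm $\|k\|_A=\sum_\gamma|\hat k(\gamma)|$, which dominates the supremum norm. We have

$$
\sum_\gamma\mu(\gamma)\widehat{[f,f']}(\gamma)=\mathbb E\langle T_\mu f,f'\rangle,\qquad \|[f,f']\|_A\le\|f\|\,\|f'\|.\tag{1}
$$

## 2. Problem statement

Consider $M$ antennas at half-wavelength spacing. With $u=\pi\sin\theta$, the steering vector is $\mathbf a(u)=(e^{\mathrm jmu})_{m=0}^{M-1}$. A waveform $\mathbf X\in\mathbb C^{M\times N}$ has *constant modulus* if all its entries have modulus $1/\sqrt{MN}$. Its beampattern is $P_{\mathbf X}(u)=\|\mathbf a^H(u)\mathbf X\|_2^2$. The design problem of [1] is to minimize

$$
\underbrace{\frac1I\sum_{i=1}^I\big(qP_d(u_i)-P_{\mathbf X}(u_i)\big)^2}_{f_{\rm BM}}
+\tau\,\underbrace{\frac1L\sum_{l=1}^L\big(\log P_{\mathbf X}(u_l)-\log\Delta_l\big)^2}_{f_{\rm CP}}\tag{2}
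$$

over real $q$ and constant modulus $\mathbf X$. Here $P_d$ is the desired pattern on a grid of $I$ directions, $\Delta_l$ is the level in the $l$th communication direction, and $\tau>0$.

A covariance $\mathbf R$ is *admissible* if $\mathbf R\succeq\mathbf0$ and $\mathbf R_{mm}=1/M$ for all $m$. Its beampattern is $P_{\mathbf R}=\mathbf a^H\mathbf R\mathbf a$. The SDP stage optimizes over admissible covariances. Note that $\|P_{\mathbf X}\|_1=\|P_{\mathbf R}\|_1=1$, so $\|P_{\mathbf X}-P_{\mathbf R}\|_1$ measures mismatch relative to the total power.

## 3. Hard beampattern design

We turn a 3-CNF formula into an admissible covariance. There are three obstacles, treated in turn:

- The covariance must be computed without a satisfying assignment.
- A beampattern sees only differences of positions, so it cannot address individual variables.
- Contributions from all parts of the array are added together at each lag.

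### 3.1. Reformulation to a system with known pair statistics

By [14, Proposition 2.1.2], a polynomial-time transformation lets us assume the following. Every clause has three distinct variables, and every variable occurs in five clauses. If the formula is unsatisfiable, every assignment violates at least a fraction $\varepsilon_0$ of the clauses, where $\varepsilon_0>0$ is absolute.

Split each variable into three *shares*, $z_v=z_{v,1}+z_{v,2}+z_{v,3}$ over $\mathbb F_2$. A clause has the form $\prod_{t=1}^3(z_{v_t}+c_t)=0$, or equivalently

$$
\sum_{i\in\{1,2,3\}^3}\ \prod_{t=1}^3(z_{v_t,i_t}+c_t)=0.\tag{3}
$$

Give the clause 27 *checks*, one for each $i$, and one *flow bit* for each unordered pair of these checks. Check $i$ reads its three shares and its 26 flow bits. It accepts if the flow bits sum to the $i$th term of (3).

Take a prime $p$ between the number of checks and twice that number. Add dummy checks, each reading 29 private bits and accepting only zeros, and index all checks by $a\in\mathbb F_p$. A *label* $\alpha\in\Sigma=\{0,1\}^{29}$ lists the bits that a check reads. Labels of two checks, possibly the same check, are *compatible* if both are accepted and they agree on common bits.

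A check has bits in common with at most $26+3\cdot4\cdot9=134$ others. Greedy edge coloring covers these pairs by 267 matchings, which we regard as involutions $\pi_\nu$ of $\mathbb F_p$. Let $V_{\nu,a}(\alpha,\beta)\in\{0,1\}$ indicate that $\alpha,\beta$ are compatible labels of $a,\pi_\nu(a)$. For a labeling $z:\mathbb F_p\to\Sigma$, put

$$
\operatorname{val}(z)=\mathbb E_{\nu,a}V_{\nu,a}\big(z(a),z(\pi_\nu(a))\big),\qquad \operatorname{val}^\star=\max_z\operatorname{val}(z).
$$

Let $\boldsymbol\Gamma_{(a,\alpha),(a',\alpha')}$ be the probability of $(\alpha,\alpha')$ under the uniform distribution on compatible labels of $a,a'$. Let $\mathbf m$ be the diagonal of $\boldsymbol\Gamma$. If $\boldsymbol\Gamma\succeq\mathbf m\mathbf m^T$, there is a real random vector $(\chi_{a,\alpha})$ with mean $\mathbf m$ and second moment matrix $\boldsymbol\Gamma$, for instance a Gaussian one. It stands in for the indicators of a random labeling. The sum $\sum_\alpha\chi_{a,\alpha}$ has mean and second moment one, so it equals one almost surely.

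### 3.2. A translation-invariant test

Write the points of $G$ as $g=(a,b,c)$. A *configuration* consists of a map $z:G\to\Sigma$ and unimodular functions $B_1,B_2,B_3,W,Z_1,\dots,Z_{267}$ on $G$. The *ideal phases* are

$$
B_1=\omega^{ab},\quad B_2=\omega^{ac},\quad B_3=\omega^{cb},\quad W=\omega^b,\quad Z_\nu=\omega^{\pi_\nu(a)b}.\tag{4}
$$

The chirp $B_1$ gives row $a$ the frequency $a$. This allows a multiplier to address each row separately.

Let $d_v(f)$ be the squared distance from $f$ to its average along lines of direction $v$. Let $\Pi$ average over $b$ and $c$. The *defect* of a configuration is

$$
\begin{aligned}
\mathcal D={}&d_{(0,0,1)}(B_1)+d_{(0,1,0)}(B_2)+d_{(0,1,-1)}(B_1B_2)+d_{(1,0,0)}(B_3)+d_{(1,0,-1)}(B_1B_3)\\
&+\|B_1(\cdot+(1,0,0))-B_1W\|^2+\|W-\hat W(0,1,0)\omega^b\|^2+\sum_\alpha\|1_{z=\alpha}-\Pi1_{z=\alpha}\|^2.
\end{aligned}\tag{5}
$$

Let $T_{\nu\alpha\beta}$ be the multiplier with symbol $V_{\nu,\gamma_2}(\alpha,\beta)\,\omega^{-\gamma_1(\pi_\nu(\gamma_2)-\gamma_2)}$. It takes the component with frequency $\gamma_2$ in $b$, weights it by $V_{\nu,\gamma_2}(\alpha,\beta)$, and translates it by $\pi_\nu(\gamma_2)-\gamma_2$ in $a$. The *value* of a configuration is

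$$
\mathcal V=\mathbb E_\nu\sum_{\alpha,\beta}\operatorname{Re}\big\langle T_{\nu\alpha\beta}(1_{z=\alpha}B_1),\,1_{z=\beta}Z_\nu\big\rangle.\tag{6}
$$

Let $Y$ be a constant, to be fixed in Lemma 2. Let $\mathcal A$ be the finite alphabet whose letters consist of a label and 271 $Y$th roots of unity. Every *word* $\sigma:G\to\mathcal A$ is a configuration.

Let $\operatorname{ph}(g)$ be the tuple (4) rounded to nearest $Y$th roots of unity. For $f:\mathcal A\to\mathbb C$, define the *reference function*

$$
f^0(g)=\sum_\alpha\chi_{a,\alpha}\,f(\alpha,\operatorname{ph}(g)).\tag{7}
$$

The map $f\mapsto f^0$ is linear, and $1^0=1$. If $f$ is unimodular, then $f^0(g)$ has second moment one for each $g$, because the $(a,a)$ block of $\boldsymbol\Gamma$ is diagonal with trace one.

For a word $\sigma$, each of (5) and (6) is a combination of a bounded number of terms $\operatorname{Re}\langle T_\mu f(\sigma),f'(\sigma)\rangle$, with bounded coefficients and $|f|,|f'|\le1$. Define $\mathcal D^0$ and $\mathcal V^0$ by replacing each $f(\sigma)$ with $f^0$ and taking expectations.

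### 3.3. Placement on the array

For a letter $\ell$, let $e_\ell=2\cdot1_{\{\ell\}}-1$. Let $f_1,\dots,f_J$ list the following functions on $\mathcal A$, for all $\ell$:

$$
1,\quad \mathrm j,\quad e_\ell,\quad \mathrm je_\ell,\quad \frac{3+4\mathrm j}5,\quad \frac{3e_\ell+4\mathrm j}5,\quad \frac{3\mathrm je_\ell+4}5,\quad \frac{9e_\ell+12\mathrm je_\ell+16-12\mathrm j}{25}.\tag{8}
$$

All are unimodular with values in $\mathbb Q(\mathrm j)$. Put $y_i^0=f_i^0$.

Set $D=2^J$, $n=12D$ and $s_i=3D+2^i$. A *stack* is a random tuple $(x_0,\dots,x_{n-1})$ of functions on $G$. Its lag sums are

$$
\Lambda_t=\sum_{s=0}^{n-1-t}[x_{s+t},x_s],\qquad 0\le t<n.
$$

The *reference stack*, with lag sums $\Lambda_t^0$, is

$$
x^0_{s_i}=x^0_{n-1-s_i}=y_i^0,\qquad x_s^0=1\ \text{ for all other }s.\tag{9}
$$

Finally, take an integer $K\ge p$ and put $Q=K^3$, $M=nQ$ and $\iota(v)=v_1+Kv_2+K^2v_3$. Every antenna index is uniquely $Qs+\iota(v)$ with $0\le s<n$ and $v\in\{0,\dots,K-1\}^3$. Define

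$$
\mathbf x^0\big(Qs+\iota(v)\big)=x_s^0(v\bmod p),\qquad \mathbf R=\frac1M\,\mathbb E\,\mathbf x^0(\mathbf x^0)^H.\tag{10}
$$

This covariance is admissible.

### 3.4. Computational complexity

The reduction is summarized in Algorithm 1. The polynomially bounded integer $N_0$ comes from Lemma 1, and the absolute constant $K_0$ from the proof of Theorem 7.

> **Algorithm 1** Reduction from satisfiability.
>
> 1. Build the checks and compute $\boldsymbol\Gamma$ and $\mathbf m$.
> 2. If $\boldsymbol\Gamma\not\succeq\mathbf m\mathbf m^T$, output the fixed covariance of Theorem 6 with $M=768$.
> 3. Otherwise, set $K=K_0pN_0$ and output $\mathbf R$ from (10).

Step 2 is a semidefiniteness test on a rational matrix. The entries of $\mathbf R$ are explicit combinations of entries of $\boldsymbol\Gamma$ and lie in $\mathbb Q(\mathrm j)$, so $\chi$ is never sampled. Since $n$ is an absolute constant, the algorithm is deterministic and runs in polynomial time.

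## 4. Hardness analysis

### 4.1. Beampattern matching

The first two lemmas concern the checks and the test.

**Lemma 1.** *If the formula is satisfiable, there is a list of $N_0$ labelings such that, for a uniformly chosen member $z$, the indicators $1_{z(a)=\alpha}$ have mean $\mathbf m$ and second moment matrix $\boldsymbol\Gamma$. The number $N_0$ is polynomially bounded and can be computed from the size of the formula. If the formula is unsatisfiable, then $\operatorname{val}^\star\le1-\varepsilon_1$, where $\varepsilon_1=\varepsilon_0/(54\cdot267)$.*

**Proof.** See Appendix A. □

**Lemma 2.** *There is an absolute constant $C_1$ such that every configuration satisfies*

$$
\mathcal V\le\operatorname{val}^\star+C_1\sqrt{\mathcal D}.
$$

*There is an absolute constant $Y$ such that $\mathcal V^0-C_1\sqrt{\mathcal D^0}\ge1-\varepsilon_1/2$ whenever $\boldsymbol\Gamma\succeq\mathbf m\mathbf m^T$.*

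**Proof.** See Appendix B. □

The next three lemmas recover a word from a waveform. Let $\eta$ be an error parameter. We write $A\approx B$ if the distance between $A$ and $B$ is bounded by a function of $\eta$ alone that tends to zero with $\eta$. The distance is the modulus for scalars, $\|\cdot\|$ for random functions, and $\|\cdot\|_A$ for correlations. Each proof takes a bounded number of steps, so the bounds do not depend on $p$, $M$ or $N$.

**Lemma 3.** *For $\mathbf R$ in (10) and every constant modulus $\mathbf X$ with $M$ rows, there is a unimodular stack with*

$$
\|\Lambda_t-\Lambda_t^0\|_A\le n\|P_{\mathbf X}-P_{\mathbf R}\|_1+(6n+8)\frac pK\qquad\text{for all }t.
$$

**Proof.** See Appendix C. □

**Lemma 4.** *Let $J$ be fixed, and form (9) from any random functions with $\|y_i^0\|=1$. If a unimodular stack has $\Lambda_t\approx\Lambda_t^0$ for all $t$, then $y_i=x_{s_i}$ satisfies $\{y_i,y_k\}\approx\{y_i^0,y_k^0\}$ for all $i,k$. The same holds when $G$ is the trivial group.*

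**Proof.** See Appendix D. □

**Lemma 5.** *Suppose that random unimodular functions $y_1,\dots,y_J$ satisfy $\{y_i,y_k\}\approx\{f_i^0,f_k^0\}$ for all $i,k$. Then there is a random word $\sigma$ with $[f(\sigma),f'(\sigma)]\approx[f^0,f'^0]$ for all $f,f':\mathcal A\to\mathbb C$ bounded by one.*

**Proof.** See Appendix E. □

Lemma 4 already gives an unconditional gap.

**Theorem 6.** *There is $\delta_0>0$ with the following property. For every multiple $M$ of 768, there is a rational admissible covariance $\mathbf R$ such that $\|P_{\mathbf X}-P_{\mathbf R}\|_1\ge\delta_0$ for every constant modulus $\mathbf X$ of any length.*

**Proof.** Let $G$ be trivial and $J=6$, so that $n=768$. Let $y_1^0,y_2^0,y_3^0$ be independent fair signs. Let the other three variables be $(3y_i^0+4y_k^0)/5$ for $i<k\le3$. Repeat each entry of (9) $Q=M/n$ times to obtain $\mathbf x^0$, and put $\mathbf R=\mathbb E\,\mathbf x^0(\mathbf x^0)^H/M$.

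Let $\eta=\|P_{\mathbf X}-P_{\mathbf R}\|_1$, and let $\mathbf x$ be a uniformly chosen column of $\sqrt{MN}\,\mathbf X$. Put $x_s=\mathbf x(Qs+o)$, with $o$ uniform in $\{0,\dots,Q-1\}$. Then $\Lambda_t$ is $n$ times the Fourier coefficient of $P_{\mathbf X}$ at lag $tQ$, and likewise for $\Lambda_t^0$ and $P_{\mathbf R}$. Hence $|\Lambda_t-\Lambda_t^0|\le n\eta$.

By Lemma 4, real linear relations among the $y_i^0$ hold approximately among the $y_i$. Thus $|3y_i+4y_k|\approx5$, and so $\operatorname{Re}y_i\bar y_k\approx0$ for $i<k\le3$. But the Gram matrix of three unit vectors in the plane has trace 3 and rank at most 2. This forces $\sum_{i<k\le3}(\operatorname{Re}y_i\bar y_k)^2\ge3/4$. So $\eta$ is bounded below by an absolute constant. □

**Theorem 7.** *There is an absolute constant $\delta>0$ and a deterministic polynomial-time algorithm that maps a 3-CNF formula to an admissible covariance $\mathbf R\in\mathbb Q(\mathrm j)^{M\times M}$ such that:*

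*(a) if the formula is satisfiable, then $\mathbf R=\mathbf X\mathbf X^H$ for a constant modulus $\mathbf X\in\mathbb C^{M\times M}$;*

*(b) otherwise, $\|P_{\mathbf X}-P_{\mathbf R}\|_1\ge\delta$ for every $N$ and every constant modulus $\mathbf X\in\mathbb C^{M\times N}$.*

**Proof.** We use Algorithm 1.

(a) By Lemma 1, $\boldsymbol\Gamma\succeq\mathbf m\mathbf m^T$. Since $\mathbf R$ depends only on $\boldsymbol\Gamma$, we may take $\chi$ to be the indicators of a random labeling from the list. Each of the $N_0$ resulting vectors $\mathbf x^0$ is unimodular. As $N_0$ divides $M$, we can use each vector $\mathbf x^0/M$ as a column $M/N_0$ times. The resulting $\mathbf X$ has constant modulus and satisfies $\mathbf X\mathbf X^H=\mathbf R$.

(b) If the algorithm stops in Step 2, apply Theorem 6. Otherwise, consider (10) for any $K\ge p$, and put $\eta=\|P_{\mathbf X}-P_{\mathbf R}\|_1+p/K$. Lemmas 3–5 give a random word $\sigma$ whose correlations approximate those of the reference functions. By (1),

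$$
\mathbb E\mathcal D(\sigma)\approx\mathcal D^0,\qquad \mathbb E\mathcal V(\sigma)\approx\mathcal V^0.
$$

Lemmas 1 and 2, with Jensen's inequality, now give

$$
1-\varepsilon_1\ \ge\ \mathbb E\mathcal V(\sigma)-C_1\sqrt{\mathbb E\mathcal D(\sigma)}\ \approx\ \mathcal V^0-C_1\sqrt{\mathcal D^0}\ \ge\ 1-\varepsilon_1/2.
$$

Hence $\eta\ge\eta_0$ for an absolute $\eta_0>0$. Take $K_0=\lceil2/\eta_0\rceil$ and $\delta=\min(\eta_0/2,\delta_0)$. □

**Corollary 8.** *Unless P = NP, neither of the following tasks can be done in polynomial time.*

*(a) Solve (2) within additive error $\delta^2/8$. This holds for $N=M$ or $N=2M$, one communication direction, and a grid of $2M$ points equispaced in $u$.*

*(b) Given $\mathbf R$ that is promised to be the covariance of a constant modulus waveform of length $M$, find a constant modulus $\mathbf X$ of any length with $\|P_{\mathbf X}-P_{\mathbf R}\|_1\le\delta/2$.*

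**Proof.** For (a), let $P_d=P_{\mathbf R}$, specified by the matrix of Theorem 7. The grid average of $P_{\mathbf R}$ is one, so we can find a grid point with $P_{\mathbf R}\ge1/2$. Use it as the communication direction, with that value as its level.

For a satisfiable formula the optimum is zero, with repeated columns if $N=2M$. The grid integrates trigonometric polynomials of degree $2M-2$ exactly, so $f_{\rm BM}=\|qP_{\mathbf R}-P_{\mathbf X}\|_2^2$. Both patterns have mean one, so $|q-1|\le\sqrt{f_{\rm BM}}$. Therefore

$$
\|P_{\mathbf X}-P_{\mathbf R}\|_1\le2\sqrt{f_{\rm BM}}.
$$

For an unsatisfiable formula the optimum is thus at least $\delta^2/4$.

For (b), run the algorithm on $\mathbf R$ up to its time bound, and evaluate the distance of its output to accuracy $\delta/8$. This decides satisfiability. □

**Remark 9.** Taking the phases of a complex Gaussian vector with covariance $\mathbf R$ gives the normalized covariance $\frac\pi4\mathbf R+(1-\frac\pi4)\mathbf R'$, with $\mathbf R'$ admissible [8]. Sampling therefore achieves mismatch at most $2-\pi/2+o(1)$ as $N\to\infty$. We do not determine the best constant between $\delta$ and $2-\pi/2$.

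### 4.2. Communication power level fitting

On the logarithmic scale used for communication levels, the gap grows with $M$. It also covers phased arrays, where $N=1$.

**Theorem 10.** *Fix $\varepsilon\in(0,1)$. Consider instances consisting of $M$, directions $u_1,\dots,u_L\in\pi\mathbb Q$ separated by at least $\pi/M$, and a rational level $\Delta\ge M^{-17}$, where $M-M^\varepsilon\le L<M$. It is NP-hard to distinguish the following cases.*

*(a) For every $N$, some constant modulus waveform has $P_{\mathbf X}(u_l)$ within $0.01$ dB of $\Delta$ for all $l$.*

*(b) For every $N$, all constant modulus waveforms satisfy $\frac1L\sum_lP_{\mathbf X}(u_l)\ge M^{1-\varepsilon}\Delta$.*

**Proof.** See Appendix F. □

**Corollary 11.** *For every fixed $\varepsilon\in(0,1)$ and every fixed $N\ge1$, the minimum of $f_{\rm BM}$ is NP-hard to approximate within $M^{2-\varepsilon}$ when the grid is part of the input. This holds even for binary $P_d$.*

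**Proof.** Apply Theorem 10 with $\varepsilon/3$. Add one further direction to form the grid, and let $P_d$ be one there and zero at the $u_l$. Minimizing over $q$ leaves $f_{\rm BM}=\sum_lP_{\mathbf X}(u_l)^2/(L+1)$. By the Cauchy–Schwarz inequality, the optima in the two cases differ by a factor of at least $M^{2-2\varepsilon/3}/2$. □

## 5. A small example

The loss of deep sidelobe levels during synthesis can be unavoidable already for $M=5$. Ask for nulls at $u=-\pi/2$, $\pi/4$ and $-3\pi/4$. The corresponding points $e^{-\mathrm ju}$ are the zeros of $1+\mathrm jz-\mathrm jz^2+z^3$. Every column must therefore have the form

$$
(h_0,\ \mathrm jh_0+h_1,\ \mathrm j(h_1-h_0),\ h_0-\mathrm jh_1,\ h_1)^T.
$$

All five entries have mean square one exactly when $\mathbb E|h_0|^2=\mathbb E|h_1|^2=1$ and $\mathbb Eh_1\bar h_0=(1-\mathrm j)/2$. These moments define a positive definite $2\times2$ matrix, so an admissible covariance attains all three nulls.

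A unimodular column would need $h_1\bar h_0=(1-\mathrm j)/2$, which is impossible. By compactness, the total power in these directions has a positive lower bound over all constant modulus waveforms of all lengths.

## 6. Conclusion

The structure of a uniform linear array does not make constant modulus design tractable in the worst case. Beampattern matching is NP-hard at a fixed accuracy, even when the covariance of an exact solution is known. Low communication levels in many directions are NP-hard to approximate within nearly a factor $M$. Unless P = NP, a polynomial-time method that comes arbitrarily close to the global optimum must therefore restrict the instances. The best constant in Theorem 7 remains open, as does a constant-gap matching theorem for $N=1$.

## Appendix A. Proof of Lemma 1

On a connected graph, edge bits with prescribed sums at the vertices exist exactly when the prescribed sums add to zero. The number of solutions then depends only on the graph.

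Given a satisfying assignment, choose the shares uniformly subject to their sums. Then choose the flow bits of each clause uniformly among those accepted by all 27 checks. This is possible by (3).

Two checks read at most two shares of any variable, so the shares they read are independent and uniform. Now condition on all shares, and take any values of the flow bits read by the two checks that both accept. Within a clause, the other checks form a connected graph, and their residual prescribed sums add to zero. So these values extend to a full solution, always in the same number of ways. The two labels are therefore uniform over compatible pairs. The same argument covers a single check, and dummy labels are constant. This gives the moments $\mathbf m$ and $\boldsymbol\Gamma$.

The sampling uses two fair bits per variable and 325 per clause, one for each edge outside a spanning tree. Two labels depend on at most $2(6+325)=662$ of these bits. We may therefore use a 662-wise independent sample space, which has polynomial size $N_0$ [20].

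For the last claim, let $\operatorname{val}(z)=1-\zeta$. Call $a$ *bad* if $V_{\nu,a}(z(a),z(\pi_\nu(a)))=0$ for some $\nu$. There are at most $267\zeta p$ bad checks. Give each bit the value assigned to it by its first reader. A check that is not bad agrees with these values and accepts them. If a clause has no bad check, summing its 27 equations gives (3). Since $p$ is at most 54 times the number of clauses, $\varepsilon_0\le54\cdot267\,\zeta$. □

## Appendix B. Proof of Lemma 2

Since $|\mathcal V|\le|\Sigma|^2$, we may assume that $\mathcal D$ is smaller than a suitable absolute constant.

**Invariant versions.** On each coset of a subgroup, a function takes some value whose mean squared distance from the function is at most twice its variance there. Apply this to the first five terms of (5). We obtain unimodular functions $B,A_1,\dots,A_4$ on $\mathbb F_p^2$ with $\|B_1-B(a,b)\|^2=O(\mathcal D)$ and

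$$
\|B(a,b)A_1(a,c)-A_2(a,b+c)\|^2+\|B(a,b)A_3(c,b)-A_4(a+c,b)\|^2=O(\mathcal D).
$$

Applied to the vector $(1_{z=\alpha})_\alpha$, the same observation shows that $z$ agrees with a labeling $\tilde z(a)$ outside a fraction $O(\mathcal D)$ of $G$.

**Rows and columns are close to characters.** For unimodular $k_1,k_2,k_3$ on $\mathbb F_p$,

$$
\operatorname{Re}\mathbb E\,k_1(b)k_2(c)\overline{k_3(b+c)}=\operatorname{Re}\sum\hat k_1\hat k_2\overline{\hat k_3}\le\max|\hat k_1|.
$$

The squared distance from $k_1$ to the nearest unimodular multiple of a character is $2-2\max|\hat k_1|$. It is therefore at most $\mathbb E|k_1(b)k_2(c)-k_3(b+c)|^2$. Applying this to each row and each column, we find that $B$ is within $O(\sqrt{\mathcal D})$ of both

$$
U(a,b)=\rho(a)\omega^{\varphi(a)b}\qquad\text{and}\qquad\rho'(b)\omega^{\varphi'(b)a},
$$

for some unimodular $\rho,\rho'$ and maps $\varphi,\varphi':\mathbb F_p\to\mathbb F_p$.

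**The chirp is forced.** For every $h$, the function $U(a+h,b)\overline{U(a,b)}$ is within $O(\sqrt{\mathcal D})$ of $\omega^{\varphi'(b)h}$, which does not depend on $a$. Its row $a$ is a unimodular multiple of the character with frequency $\varphi(a+h)-\varphi(a)$. Rows with different frequencies are at distance $\sqrt2$. So all rows at distance less than $1/\sqrt2$ from $\omega^{\varphi'(b)h}$ share one frequency $\lambda(h)$. By Markov's inequality,

$$
\Pr_a[\varphi(a+h)-\varphi(a)\ne\lambda(h)]=O(\mathcal D)\qquad\text{for every }h.\tag{11}
$$

Once this probability is below $1/3$, a union bound gives $\lambda(h+h')=\lambda(h)+\lambda(h')$.

By the sixth and seventh terms of (5), $U(a+1,b)\overline{U(a,b)}$ is within $O(\sqrt{\mathcal D})$ of a multiple of $\omega^b$. Hence $\lambda(1)=1$, and so $\lambda(h)=h$. Average (11) over $h$ and fix the best $a$. This gives $t\in\mathbb F_p$ such that $\varphi(a)=a+t$ outside a fraction $O(\mathcal D)$ of the rows.

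**The value.** Replace $B_1$ by $\rho(a)\omega^{(a+t)b}$ and $z$ by $\tilde z$. Multipliers are contractions, so $\mathcal V$ changes by $O(\sqrt{\mathcal D})$. Row $k-t$ now has frequency $k$, and therefore

$$
T_{\nu\alpha\beta}(1_{\tilde z=\alpha}B_1)\big(\pi_\nu(k)-t,b,c\big)=V_{\nu,k}(\alpha,\beta)\,1_{\tilde z(k-t)=\alpha}\,\rho(k-t)\,\omega^{kb}.\tag{12}
$$

Since $|Z_\nu|=1$, the new value is at most $\operatorname{val}(\tilde z(\cdot-t))\le\operatorname{val}^\star$. This proves the first claim, with $C_1$ independent of $Y$.

**The reference.** First use the ideal phases (4), with $\chi_{a,\alpha}$ in place of $1_{z=\alpha}$. Every term of (5) vanishes. Since $\pi_\nu$ is an involution, the computation in (12) shows that the expectation of (6) is

$$
\mathbb E_{\nu,k}\sum_{\alpha,\beta}V_{\nu,k}(\alpha,\beta)\,\boldsymbol\Gamma_{(k,\alpha),(\pi_\nu(k),\beta)}=1.
$$

Rounding moves each phase by at most $\pi/Y$, and $\mathbb E\chi_{a,\alpha}^2\le1$. Thus $0\le\mathcal D^0=O(Y^{-2})$ and $\mathcal V^0\ge1-O(1/Y)$. A large absolute $Y$ gives the second claim. □

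## Appendix C. Proof of Lemma 3

Identify $G$ with $\{0,\dots,p-1\}^3$, so that $0\le\iota(g)<pK^2$. Let $\mathbf x\in\mathbb C^M$ be a random vector whose entries have second moment one, and put $P=\mathbb E|\mathbf a^H\mathbf x|^2/M$. Its *window stack* is

$$
x_s(g)=\mathbf x\big(Qs+o+\iota(g)\big),
$$

where $o$ is independent and uniform in $\{0,\dots,Q-1\}$, and entries beyond the array are set to one.

Also put $w_m(g)=\mathbf x(m+\iota(g))$ for $m\in\mathbb Z$, this time extending $\mathbf x$ by zero. With $\psi_u(g)=e^{\mathrm ju\iota(g)}$, Parseval's identity in $m$ gives

$$
\frac1Q\sum_{m\in\mathbb Z}\mathbb E\langle T_\mu w_{m+tQ},w_m\rangle
=n\int_{-\pi}^{\pi}e^{\mathrm jtQu}\,\langle T_\mu\psi_u,\psi_u\rangle\,P(u)\,\frac{du}{2\pi}.\tag{13}
$$

The factor multiplying $P$ has modulus at most one.

By (1), $\sum_\gamma\mu(\gamma)\hat\Lambda_t(\gamma)$ for the window stack is the left side of (13), restricted to $0\le m<(n-t)Q$ and with the other extension. The two sums differ in at most $2pK^2$ terms, each by at most 2. After division by $Q$, they differ by at most $4p/K$.

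Apply this to a random column of $\sqrt{MN}\,\mathbf X$ and to $\mathbf x^0$, and take the supremum over $\mu$. The first window stack is unimodular. The lag sums of the two window stacks differ in $\|\cdot\|_A$ by at most $n\|P_{\mathbf X}-P_{\mathbf R}\|_1+8p/K$.

Finally, write $o=\iota(v)$ with $v$ uniform in $\{0,\dots,K-1\}^3$. With probability at least $1-3p/K$, all coordinates of $v$ are at most $K-p$. The window stack of $\mathbf x^0$ is then a translate of the reference stack and has the same lag sums. For every other $v$, both lag sums have norm at most $n$ by (1). This adds at most $6np/K$. □

## Appendix D. Proof of Lemma 4

Put $x'_s=x_{n-1-s}$, $\mathcal S=\{s_1,\dots,s_J\}$ and $\mathcal S'=n-1-\mathcal S$. Then $\mathcal S\subset(3D,4D]$ and $\mathcal S'\subset[8D-1,9D)$. Define

$$
H_k=\Lambda_{n-1-k}=\sum_{s=0}^k[x'_{k-s},x_s],\qquad \kappa_s=[x'_s,1]+[1,x_s]=\mathbb Ex'_s+\overline{\mathbb Ex_s}.
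$$

Define $H_k^0$ and $\kappa_s^0$ from the reference stack in the same way.

Multiplying a sample of the stack by a common phase does not change the correlations between its members. So we may assume that $x_0$ has nonnegative mean over $G$ in every sample. Averaging $H_0\approx1$ over $G$ shows that the product of the means of $x'_0$ and $x_0$ has expectation close to one. Hence $x_0\approx x'_0\approx1$.

We show by induction on $k<6D$ that $\kappa_k\approx\kappa_k^0$, and that $x_k\approx x'_k\approx1$ if $k\notin\mathcal S$. The case $k=0$ was just proved. For $k>0$, no term of $H_k$ has both indices in $\mathcal S$. By (1) and the induction hypothesis:

- the terms $s=0$ and $s=k$ sum to approximately $\kappa_k$;
- for each $r\in\mathcal S$ below $k$, the terms $s=r$ and $s=k-r$ sum to approximately $\kappa_r\approx\kappa_r^0$;
- every other term is approximately one.

The same decomposition holds exactly for $H_k^0$, so $\kappa_k\approx\kappa_k^0$. If $k\notin\mathcal S$, then $\kappa_k^0=2$ and

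$$
\|x_k-1\|^2+\|x'_k-1\|^2=4-2\operatorname{Re}\kappa_k\approx0.
$$

This completes the induction. Since $n=12D$ and $\kappa_{n-1-s}=\bar\kappa_s$, we now have $\kappa_s\approx\kappa_s^0$ for all $s$. We also have $x_s\approx x'_s\approx1$ for all $s\notin\mathcal S\cup\mathcal S'$.

Next take $k=s_i+s_l\le8D$. A term of $H_k$ with both indices in $\mathcal S\cup\mathcal S'$ has both in $\mathcal S$. Its indices are then $s_i$ and $s_l$, because $2^i+2^l$ determines $\{i,l\}$. All other terms are approximately one or pair up into some $\kappa_r$. They cancel against the corresponding terms of $H_k^0$.

For $i=l$ this leaves $[x'_{s_i},x_{s_i}]\approx[y_i^0,y_i^0]$. Evaluating at $h=0$ gives $x'_{s_i}\approx x_{s_i}=y_i$, and hence $[y_i,y_i]\approx[y_i^0,y_i^0]$. For $i\ne l$ it then leaves $\{y_i,y_l\}\approx\{y_i^0,y_l^0\}$. □

## Appendix E. Proof of Lemma 5

Write $y_f$ for the function associated with the member $f$ of (8). For real coefficients $c_i$,

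$$
\Big\|\sum_ic_iy_i\Big\|^2=\frac12\sum_{i,k}c_ic_k\{y_i,y_k\}(0).
$$

So every fixed real linear relation among the $f_i$ holds approximately among the $y_i$.

Two operations on a sample preserve all $\{y_i,y_k\}$. One is multiplication of all the functions by a common phase. The other is $y(g)\mapsto\overline{y(-g)}$, which exchanges $[y_i,y_k]$ and $[y_k,y_i]$.

Since $[y_1,y_1]\approx[y_{\mathrm j},y_{\mathrm j}]\approx1$, both $y_1$ and $y_{\mathrm j}$ are close to their means over $G$. By the first operation we may assume $y_1\approx1$. The fifth entry of (8) gives $|3+4y_{\mathrm j}|\approx5$, so $\operatorname{Re}y_{\mathrm j}\approx0$. Apply the second operation to the samples in which the mean of $y_{\mathrm j}$ has negative imaginary part. Then $y_{\mathrm j}\approx\mathrm j$.

The sixth and seventh entries give $\operatorname{Im}y_{e_\ell}\approx0$ and $\operatorname{Re}y_{\mathrm je_\ell}\approx0$. Thus $y_{e_\ell}\approx\xi_\ell$ and $y_{\mathrm je_\ell}\approx\mathrm j\xi'_\ell$ for random functions $\xi_\ell,\xi'_\ell$ with values $\pm1$. The last entry gives

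$$
|9\xi_\ell+16+12\mathrm j(\xi'_\ell-1)|\approx25.
$$

This modulus is 25 when the signs agree, and is $7$ or $\sqrt{1201}$ otherwise. Hence $\xi'_\ell\approx\xi_\ell$.

The relation $\sum_\ell e_\ell=2-|\mathcal A|$ shows that, with probability close to one, exactly one $\xi_\ell(g)$ is positive. Let $\sigma(g)$ be that letter, and choose $\sigma(g)$ arbitrarily elsewhere. Then $y_f\approx f(\sigma)$ for $f\in\{1,\mathrm j,e_\ell,\mathrm je_\ell\}$.

These functions span $\mathbb C^{\mathcal A}$ over $\mathbb R$. Hence $\{f(\sigma),f'(\sigma)\}\approx\{f^0,f'^0\}$ for all $f,f'$ bounded by one. The identity $2[f,f']=\{f,f'\}+\mathrm j\{f,\mathrm jf'\}$ finishes the proof. □

## Appendix F. Proof of Theorem 10

Symbols introduced in this appendix are local to it. The input consists of $d$ in unary, a symmetric set $H\subset\mathbb Z_d\setminus\{0\}$, and $k\ge1$. It is NP-hard to decide whether some $S\subset\mathbb Z_d$ has $|S|=k$ and $(S-S)\cap H=\emptyset$. This is the clique problem for circulant graphs [13], applied to the complement.

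We may assume $k<d/2$. Indeed, a regular graph with edges has independence number at most $d/2$, with equality exactly when it is bipartite.

**Filters.** Let $\circledast$ denote cyclic convolution on $\mathbb Z_d$, and let $\delta_h$ be the unit impulse at $h$. We use the filters

$$
\delta_1,\qquad c_0=\frac{\mathbf 1}{d-2k},\qquad c_h=\delta_0+\delta_h-c_0\quad(h\in H).
$$

Their entries are real and have modulus at most one. Let $\sigma\in\{\pm1\}^d$. Then $|c_0\circledast\sigma|=1$ exactly when $\pm\sigma=1-2\cdot1_S$ with $|S|=k$. In that case $|(c_h\circledast\sigma)_g|$ is 3 if $g,g-h\in S$, and is 1 otherwise.

So in a positive instance, some $\sigma$ has $|c\circledast\sigma|\equiv1$ for all filters $c$ and their reflections. In a negative instance, every $\sigma$ has

$$
\big|(c\circledast\sigma)_g^2-1\big|\ge1/d\quad\text{for some filter }c\text{ and some }g.\tag{14}
$$

**Directions.** Put $r=(C_2d^{16})^{\lceil1/\varepsilon\rceil}$ for a large absolute integer $C_2$, and

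$$
n=2r(|H|+3),\qquad M=nd\le4rd^2,\qquad t=M^{-4}.
$$

Define Laurent polynomials $p_0,\dots,p_{n-1}$ in runs of $r$ equal terms. The first run has $p_s=1$. It is followed by one run for each filter $c$, with

$$
p_s(z)=\frac{1+\mathrm jt\sum_{h=0}^{d-1}c(h)z^h}{\sqrt{1+t^2}}.
$$

This fills the first half. Define the second half by $p_{n-1-s}(z)=\overline{p_s(1/\bar z)}$. Then $F(z)=\sum_sz^{sd}p_s(z)$ is a polynomial of degree $M-d$, and

$$
e^{\mathrm j(M-d)u/2}F(e^{-\mathrm ju})=\frac{\sin(Mu/2)}{\sin(du/2)}+E(u),
$$

where $E$ is real, $|E|\le2Mt$ and $|E'|\le2M^2t$.

Let $0\le l<M$ with $n\nmid l$. At the two points $2\pi l/M\pm10t$, the quotient has opposite signs and modulus at least $10Mt/\pi>2Mt$. So there is a zero $u_l$ between them. These $L=M-d$ zeros account for all zeros of $F$.

The derivative has modulus at least one on these intervals. Bisection therefore finds, in polynomial time, rational multiples of $\pi$ within $t^3$ of the zeros. These are the output directions, taken modulo $2\pi$. They are separated by at least $\pi/M$, and $d\le M^\varepsilon$.

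Let $\mathbf A$ have the rows $\mathbf a^H(u_l)/\sqrt M$ at the exact zeros. It is within $10M^{3/2}t\le1/2$ in operator norm of a matrix with orthonormal Fourier rows. So its $L$ singular values are at least $1/2$. Its kernel $\mathcal W$ consists of the coefficient vectors of the products $F(z)y(z)$ with $\deg y<d$.

For a unimodular vector $\mathbf x$, the waveform $\mathbf x/\sqrt M$ has power $|(\mathbf A\mathbf x)_l|^2$ at $u_l$. Rounding the directions changes $(\mathbf A\mathbf x)_l$ by at most $M^{3/2}t^3=M^{-5/2}t^2$.

Write $p_s[h]$ for the coefficient of $z^h$, with $p_s=0$ for $s$ outside $\{0,\dots,n-1\}$. The coefficients of $Fy$ are

$$
(Fy)_m=\sum_{|h|<d}p_{\lfloor(m-h)/d\rfloor}[h]\;y_{(m-h)\bmod d}.\tag{15}
$$

In each of the $r-2$ interior blocks of length $d$ of a run, this is the cyclic convolution $p_s\circledast y$.

**Positive instances.** Take $y=\sigma$. The entries of $F\sigma$ in interior blocks have modulus exactly one. There are at most $4d$ runs, and hence at most $8d^2$ other entries. By (15), each of these has real part of modulus $1$ or $(1+t^2)^{-1/2}$, and imaginary part of modulus at most $2dt$. Its modulus is therefore within $4d^2t^2$ of one.

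Normalize these entries to obtain a unimodular $\mathbf x$. Then $|\mathbf a^H\mathbf x|\le33d^4t^2$ at every output direction.

Now rotate one entry so that it moves by the distance $b=33000\,d^4t^2$. Every response then has modulus between $0.999b$ and $1.001b$. With $\Delta=b^2/M\ge M^{-17}$, this proves (a) for $N=1$. Repeating the column proves it for all $N$.

**Negative instances.** Let $\kappa=\kappa_0/d^3$ for a small absolute $\kappa_0>0$. Suppose that some $y\in\mathbb C^d$ satisfies

$$
\big||(p_s\circledast y)_g|-1\big|\le\kappa t^2\qquad\text{for all }s<n/2\text{ and all }g.
$$

The first run gives $|y_g|^2=1+O(\kappa t^2)$. Expanding the squared modulus in the run of a filter $c$ then gives

$$
2\operatorname{Im}\big(\bar y_g(c\circledast y)_g\big)=t\big(|(c\circledast y)_g|^2-1\big)+O(\kappa t).\tag{16}
$$

For $c=\delta_1$, this says that $\operatorname{Im}(\bar y_gy_{g-1})=O(\kappa t)$. After a common rotation, it follows that $y_g=\sigma_g+O(d\kappa t)$ for a sign vector $\sigma$.

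For every filter, the left side of (16) is now $O(d^2\kappa t)$, and $|(c\circledast y)_g|^2=(c\circledast\sigma)_g^2+O(d^3\kappa t)$. Hence $(c\circledast\sigma)_g^2-1=O(d^2\kappa)$. For small $\kappa_0$, this contradicts (14).

Every vector of $\mathcal W$ therefore has at least $r-2$ entries whose modulus differs from one by more than $\kappa t^2$. So every unimodular $\mathbf x$ satisfies

$$
\|\mathbf A\mathbf x\|_2\ge\tfrac12\operatorname{dist}(\mathbf x,\mathcal W)\ge\tfrac12\sqrt{r-2}\,\kappa t^2.
$$

Rounding the directions lowers the left side by at most $M^{-2}t^2$, which is less than half of this bound. For absolute constants $c',c''>0$, the average power over the output directions is thus at least

$$
\frac{c'\,r\,t^4}{d^6M}\ \ge\ \frac{c''M}{d^{16}}\,\Delta\ \ge\ M^{1-\varepsilon}\Delta.
$$

The last step uses $M^\varepsilon\ge C_2d^{16}$ with $C_2$ large. The beampattern of a waveform of any length is the average of the normalized beampatterns of its columns. This proves (b). □

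## References

[1] L. Zhao, R. Zhou, Q. Shi, Optimization algorithms for transmit waveform design in radar-centric dual-function radar-communication systems, Signal Process. 225 (2024) 109635.

[2] A. Hassanien, M.G. Amin, Y.D. Zhang, F. Ahmad, Dual-function radar-communications: Information embedding using sidelobe control and waveform diversity, IEEE Trans. Signal Process. 64 (2016) 2168–2181.

[3] P. Stoica, J. Li, Y. Xie, On probing signal design for MIMO radar, IEEE Trans. Signal Process. 55 (2007) 4151–4161.

[4] P. Stoica, J. Li, X. Zhu, Waveform synthesis for diversity-based transmit beampattern design, IEEE Trans. Signal Process. 56 (2008) 2593–2598.

[5] Y.-C. Wang, X. Wang, H. Liu, Z.-Q. Luo, On the design of constant modulus probing signals for MIMO radar, IEEE Trans. Signal Process. 60 (2012) 4432–4438.

[6] Z. Cheng, Z. He, S. Zhang, J. Li, Constant modulus waveform design for MIMO radar transmit beampattern, IEEE Trans. Signal Process. 65 (2017) 4912–4923.

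[7] B. Kilic, K. Turbic, S. Stańczak, Constant-modulus phased-array transmit beamformer design for beampattern matching, 2026, arXiv:2612.06126.

[8] S. Zhang, Y. Huang, Complex quadratic optimization and semidefinite programming, SIAM J. Optim. 16 (2006) 871–890.

[9] M. Soltanalian, P. Stoica, Designing unimodular codes via quadratic optimization, IEEE Trans. Signal Process. 62 (2014) 1221–1234.

[10] I. Pitowsky, Correlation polytopes: Their geometry and complexity, Math. Program. 50 (1991) 395–414.

[11] H. Sahinoglou, S.D. Cabrera, On phase retrieval of finite-length sequences using the initial time sample, IEEE Trans. Circuits Syst. 38 (1991) 954–958.

[12] The computational complexity of binary phase-mask design, 2026, arXiv:2612.13744.

[13] B. Codenotti, I. Gerace, S. Vigna, Hardness results and spectral techniques for combinatorial problems on circulant graphs, Linear Algebra Appl. 285 (1998) 123–142.

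[14] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[15] C. Dwork, U. Feige, J. Kilian, M. Naor, S. Safra, Low communication 2-prover zero-knowledge proofs for NP, in: CRYPTO, 1992, pp. 215–227.

[16] A. Broadbent, A.B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, SIAM J. Comput. 51 (2022) 1400–1450.

[17] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. System Sci. 47 (1993) 549–595.

[18] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, M. Sudan, Linearity testing in characteristic two, IEEE Trans. Inform. Theory 42 (1996) 1781–1795.

[19] S.S. Skiena, W.D. Smith, P. Lemke, Reconstructing sets from interpoint distances, in: Symposium on Computational Geometry, 1990, pp. 332–339.

[20] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.
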